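# The Power of Eigengap Ratios for Detecting Weak Communities in Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratios of eigengaps are used to test the number of communities in a network because they cancel the unknown location and scale of the noise spectrum. We ask how much power this cancellation costs, and which combination of ratios is best. We consider tests that use $m$ leading eigenvalues, where $m$ grows like a power of the network size $n$, against a community that lies below the Kesten–Stigum threshold by a relative margin of order $(m/n)^{1/3}$. In the Gaussian model used to calibrate these tests, we find the exact power envelope. It is governed by an explicit series, and cancelling the location and the scale deletes exactly its first two terms. A weighted sum of eigengap ratios comes arbitrarily close to the envelope, whereas the single ratio of Wu, Zhang, Lan and Tsai has no asymptotic power beyond its level. We then show that the weighted statistic has the same normal limits in dense block models with unknown heterogeneous variances. This requires a positive semidefinite probability matrix with regular rows, $m\le n^{1/2-\epsilon}$, and at most $m^{1/3-\epsilon}$ communities. Once $m$ reaches order $n^{2/5}$, we give up the third term of the series as well. In these models, suitable weights count the communities lying exactly at the threshold with limiting probability arbitrarily close to one. The upper bound on power is proved for the Gaussian model only.

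## 1 INTRODUCTION

Block models explain the links of a network through a small number of communities. Examples are the stochastic block model (Holland et al., 1983) and its degree-corrected and mixed membership extensions (Karrer and Newman, 2011; Airoldi et al., 2008). In each of them the adjacency matrix $A\in\mathbb R^{n\times n}$ is symmetric with zero diagonal, and
$$A_{ij}\sim \text{Bernoulli}(P_{ij})\quad\text{independently for } i<j .$$
The rank $K$ of $P$ is the number of communities.

Write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Wu et al. (2024) proposed testing $K=K_0$ with
$$T=\frac{\lambda_{K_0+1}(A)-\lambda_{K_0+m-1}(A)}{\lambda_{K_0+m-1}(A)-\lambda_{K_0+m}(A)},\tag{1.1}$$
where $m=K_{\max}-K_0+2$ in their notation and their default $K_{\max}$ is about $n^{2/5}$. Wu et al. (2026) develop the theory for bounded $m$. Related ratios appear in Onatski (2009) and Ding and Yang (2022). A ratio removes the location and scale of the noise eigenvalues, which are hard to estimate, and it can be calibrated with a Gaussian matrix. This raises a question. Among all tests built from eigengap ratios of these $m$ eigenvalues, which is the most powerful, and how much does it lose to a test that knows the location and scale?

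To our knowledge this question has not been posed, and three lines of work stop short of it. First, the power guarantees for $T$ concern communities far above the Kesten–Stigum threshold, the strength at which an eigenvalue separates from the noise. Second, optimal tests below the threshold use the whole spectrum (Onatski et al., 2013; Dobriban, 2017; Banerjee and Ma, 2017; Johnstone and Onatski, 2020), as does the near-critical likelihood analysis of Johnstone et al. (2021). Third, and closest to this paper, Gaudreau Lamarre (2025) recovers the number of critical spikes from the limiting edge point process of Gaussian models. He shows that each critical spike contributes one half to a trace, and he averages over scales to remove the noise. We use both ideas. His result concerns the infinite limiting process with known centering and scaling, and he leaves finite matrices as an open problem. Table 1 compares these results.

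**Table 1.** Scope of the results. The envelopes in the fourth row are for Gaussian models.

| Feature | This paper | Wu et al. (2024, 2026) | Johnstone and Onatski (2020) | Gaudreau Lamarre (2025) |
|---|---|---|---|---|
| Only leading eigenvalues needed | ✓ | ✓ | × | ✓ |
| Heterogeneous Bernoulli noise | ✓ | ✓ | × | × |
| Power at or below the threshold | ✓ | × | ✓ | ✓ |
| Exact power envelope | ✓ | × | ✓ | × |
| Sparse networks | × | ✓ | × | × |

In this paper, we measure the distance $w>0$ of a community below the threshold in units of order $(m/n)^{1/3}$, and define
$$I_J(w)=\sum_{j\ge J}\frac{q^{4j+2}}{2j+1},\qquad q=\sqrt{1+w^2}-w .\tag{1.2}$$
Consider the Gaussian calibration model with $n^\epsilon\le m\le n^{1-\epsilon}$. We prove that the best limiting power at level $\alpha$ is $\Phi(\sqrt{I_J(w)}-z_\alpha)$, where $\Phi$ is the standard normal distribution function and $z_\alpha$ is its upper $\alpha$-quantile. Here $J=0$ when the noise is known, $J=1$ when its location is unknown, and $J=2$ for tests based on eigengap ratios. Since $I_0(w)=\frac14\log(1+w^{-2})$, the ratio tests are governed by
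$$I_2(w)=\tfrac14\log(1+w^{-2})-q^2-\tfrac13q^6 .$$
We also construct a weighted eigengap ratio that approaches this power. It does so in dense block models too, without estimating any model parameter, when Conditions (C1)–(C4) below hold and $m=o(n^{2/5})$. For larger $m$, up to $n^{1/2-\epsilon}$, it approaches the power given by $I_3$.

We do not claim an upper bound on power over all tests for Bernoulli networks. For such networks, we prove that our test matches the Gaussian envelope.

## 2 METHOD AND THEORETICAL PROPERTIES

### 2.1 Hypothesis Testing

We test
$$H_0:K=K_0\qquad\text{against}\qquad H_1:K>K_0$$
using $\lambda_{K_0+1}(A),\dots,\lambda_{K_0+m}(A)$. Under both hypotheses the first $K_0$ communities are above the threshold. The remaining ones may have any strength.

### 2.2 A Weighted Eigengap-Ratio Test

A *weight of order $J$* is a fixed nonzero function $\omega\in C_c^\infty(0,1)$ with
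$$\int_0^1u^{2j+1}\omega(u)\,du=0\qquad(0\le j<J).$$
For $J\ge1$, the function $b(t)=\frac32\int_0^{t^{1/3}}u\,\omega(u)\,du$ has compact support in $(0,1)$. We propose the statistic
$$S=\frac{3m}{4}\sum_{k=1}^{m-1}b\Big(\frac{k-1/4}{m}\Big)\frac{\lambda_{K_0+k}(A)-\lambda_{K_0+k+1}(A)}{\lambda_{K_0+\lceil m/8\rceil}(A)-\lambda_{K_0+m}(A)} .\tag{2.1}$$
The test rejects $H_0$ when $S>z_\alpha\sqrt V$, where
$$V=\frac1{\pi^2}\int_0^1\!\!\int_0^1\omega(u)\omega(v)\log\frac{u+v}{|u-v|}\,du\,dv .$$

The reasoning behind (2.1) is as follows. The $k$-th noise eigenvalue lies near $c_0+c_1k^{2/3}+c_2k^{4/3}+\cdots$ with unknown coefficients, and the moment conditions annihilate the first $J$ terms. A community near the threshold moves each eigenvalue by a fraction of one spacing. This barely changes a single ratio, but it is visible in a smooth sum of many ratios.

**Remark 1.** Onatski (2010) used the $k^{2/3}$ profile to calibrate a threshold for separated eigenvalues. Here the deviation from that profile is itself the signal.

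### 2.3 Asymptotic Null Distribution

We impose the following conditions, with fixed constants $c,\epsilon>0$.

- **(C1)** $P$ is positive semidefinite with rank $K$, and $c\le P_{ij}\le1-c$ for all $i,j$.
- **(C2)** Let $r_{ij}^2=n^{-1}\sum_k(P_{ik}-P_{jk})^2$. For all $i$ and all $r\in[n^{-1/4},1]$, at least $cnr^2$ nodes $j$ have $r_{ij}\le r$.
- **(C3)** $n^\epsilon\le m\le n^{1/2-\epsilon}$ and $K\le m^{1/3-\epsilon}$. Either $J=3$, or $J=2$ and $m=o(n^{2/5})$.

Condition (C2) excludes isolated hubs. It holds for stochastic block models whose block proportions are bounded below. It also holds for degree-corrected mixed membership models in which each membership vector is shared by a positive fraction of the nodes, with degree parameters constant or evenly spread over an interval within each such group. At $m\asymp n^{2/5}$, Condition (C3) allows nearly $n^{2/15}$ communities.

We next define the strength of a community. For a matrix $\Sigma$ of entry variances, the Dyson equation
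$$1/g_i(z)=z-\sum_j\Sigma_{ij}g_j(z),\qquad \operatorname{Im}g_i(z)<0<\operatorname{Im}z,\tag{2.2}$$
has a unique solution. The average of the $g_i$ is $\int\rho(x)(z-x)^{-1}dx$ for a density $\rho$, and we call the right endpoint $L$ of its support the edge. Let $L^0$ be the edge associated with $(A-\mathbb EA)/\sqrt n$. Put
$$\Gamma=\operatorname{diag}\Big(1+\frac{P_{ii}}{L^0\sqrt n}\Big)^{-1/2},\qquad H=\frac{\Gamma(A-\mathbb EA)\Gamma}{\sqrt n},\qquad B=\frac{\Gamma P\Gamma}{\sqrt n}.$$
The factor $\Gamma=I+O(n^{-1/2})$ accounts for the absence of self-loops. From now on, $\Sigma$, $g$, $\rho$ and $L$ refer to $H$. Lemma 1 below shows that
$$g_i(z)=g_i(L)-h_i\sqrt{z-L}+O(|z-L|),\qquad h_i\asymp1 .\tag{2.3}$$

Write $B=U\Theta U^\top$, with $U\in\mathbb R^{n\times K}$ normalized by $U^\top\operatorname{diag}(h)U=I_K$. The *margins* $\delta_1\le\dots\le\delta_K$ are the eigenvalues of
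$$\Delta=\Theta^{-1}-U^\top\operatorname{diag}(g(L))\,U .$$
A negative margin is above the threshold and a positive margin is below it. With $\bar h=n^{-1}\sum_ih_i$, set
$$\kappa=\Big(\frac{3\pi m}{2n\bar h}\Big)^{2/3},\qquad w_j=\frac{\delta_j}{\sqrt\kappa}.$$
The top $m$ noise eigenvalues fill an interval of length about $\kappa$. Our last condition is:

- **(C4)** $1\le K_0\le K$ and $\delta_{K_0}\le-c$.

Under $H_0$, this is weaker than the requirement $\lambda_K(P)\ge cn/K$ of Wu et al. (2024).

**Theorem 1.** *Suppose that (C1)–(C4) hold and $\omega$ has order $J$. Under $H_0$, $S$ converges in distribution to $N(0,V)$.*

The critical value therefore requires no simulation.

### 2.4 Asymptotic Power

With the argument taken in $(0,\pi)$, define
$$\mu(w)=\frac1\pi\int_0^1\omega(u)\arg(w+\mathrm iu)\,du .$$

**Theorem 2.** *Suppose that (C1)–(C4) hold and $\omega$ has order $J$. Under $H_1$,*
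$$S-\sum_{j=K_0+1}^K\mu(w_j)\ \xrightarrow{d}\ N(0,V).$$

No separation between the margins $\delta_{K_0+1},\dots,\delta_K$ is needed. If $\int\omega=1$, then $\mu(-\infty)=1$, $\mu(0)=\frac12$ and $\mu(\infty)=0$. Thus $S$ is a noisy count of the additional communities, in which a community at the threshold counts one half.

**Corollary 1.** *Suppose that (C1)–(C4) hold.*

*(a) If $K=K_0+1$ and $w_K\to w\in(0,\infty)$, the supremum of the limiting power over weights of order $J$ is $\Phi(\sqrt{I_J(w)}-z_\alpha)$.*

*(b) For every $\beta<1$ and every integer $D$, there is a weight whose power has lower limit at least $\beta$ whenever $1\le K-K_0\le D$ and $\limsup w_{K_0+1}\le0$.*

*(c) For every $\beta<1$, there is a weight such that the integer nearest to $2S$ equals $K-K_0$ with limiting probability at least $\beta$ whenever $\sum_{j>K_0}|w_j|\to0$.*

The best weight in (a) depends on $w$. Part (c) is a network version, in probability, of the finite-matrix estimator requested in Open Problem 2.15 of Gaudreau Lamarre (2025). That problem asks for almost sure convergence, which we do not prove.

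### 2.5 The Power Envelope

Wu et al. (2024, 2026) calibrate $T$ with the top eigenvalues of a Gaussian Wigner matrix, and we take that model as the benchmark. Let $W$ be a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. We observe the top $m$ eigenvalues of $W$ under the null, and those of $W+\theta vv^\top$ under the alternative, where $\|v\|=1$ and $0<\theta<1$. Here
$$K_0=0,\qquad \kappa=\Big(\frac{3\pi m}{2n}\Big)^{2/3},\qquad w_n=\frac{\theta^{-1}-1}{\sqrt\kappa}.$$

Call a sequence of tests *$J$-valid* if, for every fixed polynomial $p$ of degree less than $J$, its asymptotic level is at most $\alpha$ when the null eigenvalues are first transformed by
$$\tau_p(x)=x+\frac1{n\sqrt\kappa}\,p\Big(\frac{x-2}\kappa\Big).$$
For $J=0$ this means $p=0$. The cases $J=1,2,3$ successively allow an unknown location, scale and curvature. Every level-$\alpha$ test that is a function of eigengap ratios is $2$-valid, because it is invariant under increasing affine maps.

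**Theorem 3.** *In the Gaussian model, let $n^\epsilon\le m\le n^{1-\epsilon}$, $w_n\to w\in(0,\infty]$ and $J\ge0$. Put $I_J(\infty)=0$. The power of every $J$-valid sequence of tests has upper limit at most*
$$\Phi\big(\sqrt{I_J(w)}-z_\alpha\big).$$
*There are $J$-valid tests whose limiting power is arbitrarily close to this bound. For $J=2$, they can be taken to be tests based on $S$ with a deterministic centering.*

**Corollary 2.** *Under the assumptions of Theorem 3, the distribution functions of $T$ under the null and under the alternative differ uniformly by $o(1)$.*

Hence the power of $T$ tends to its level for every $w>0$, although the envelope for ratio tests tends to one as $w\to0$.

## 3 ILLUSTRATIONS

### 3.1 The Planted Partition Model

Take $K$ equal blocks, with edge probability $p_1$ within blocks and $p_2<p_1$ between blocks, both in $[c,1-c]$. Conditions (C1) and (C2) hold for every $K$, and $\rho$ is a semicircle. With $\sigma^2=n^{-1}\sum_{j\ne i}P_{ij}(1-P_{ij})$, we have $\delta_1\le-c$ and
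$$w_2=\dots=w_K=\Big(\frac1\theta-1\Big)\Big(\frac{2n}{3\pi m}\Big)^{1/3},\qquad\theta=\frac{\sqrt n\,(p_1-p_2)}{K\sigma}.$$
The Kesten–Stigum threshold is $\theta=1$. At this value, under (C3) and with $K_0=1$, Corollary 1(c) recovers $K$ by rounding $2S+1$. This holds even if $K$ diverges.

### 3.2 The Cost of Taking Ratios

Table 2 evaluates the envelope. Its entries come from (1.2), not from simulation.

**Table 2.** The power envelope at level $\alpha=0.05$.

| $w$ | $J=0$ | $J=1$ | $J=2$ | $J=3$ |
|---|---|---|---|---|
| 1 | 0.11 | 0.05 | 0.05 | 0.05 |
| 0.1 | 0.28 | 0.14 | 0.10 | 0.09 |
| 0.01 | 0.45 | 0.31 | 0.26 | 0.23 |
| 0.001 | 0.58 | 0.47 | 0.43 | 0.40 |

As $w\to0$, $I_0(w)=\frac12\log(1/w)+o(1)$ and $I_0(w)-I_2(w)\to\frac43$. For a given signal, $w$ is proportional to $m^{-1/3}$. So in the limit of high power, a ratio test needs $e^8\approx2981$ times as many eigenvalues as a test that knows the noise. The logarithmic growth also shows that high power at the threshold requires very large networks.

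## 4 CONCLUDING REMARKS

Two extensions remain open. The first is to sparse networks, for which our proof would need an edge central limit theorem with heterogeneous sparse entries. The second is to choose the weight adaptively when $w$ is unknown.

## SUPPLEMENTARY MATERIAL

Section S.1 gives notation and cited results. Sections S.2–S.4 prove Theorems 1 and 2 and Corollary 1. Sections S.5 and S.6 prove Theorem 3 and Corollary 2.

### S.1 Notation and Cited Results

Constants $c,C$ may change from line to line. We write $X\prec Y$ if $\mathbb P(|X|>n^aY)\le n^{-a'}$ for all $a,a'>0$ and all large $n$. Let $\langle x\rangle=n^{-1}\sum_ix_i$. Let $f[x,y]=(f(x)-f(y))/(x-y)$ and $\|\Upsilon\|_{1/2}^2=\iint_{\mathbb R^2}\Upsilon[u,v]^2\,du\,dv$. Put
$$N(x)=n\int_x^\infty\rho,\qquad N(\gamma(s))=s,\qquad t_k=\frac{k-3/4}{m},\qquad\gamma_k=\gamma(mt_k).$$
Note that $n\kappa^{3/2}\asymp m$. For a weight $\omega$, define
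$$a(t)=\frac{\omega(t^{1/3})}{2t^{1/3}},\qquad F(y)=\int_{\sqrt{\max(-y,0)}}^\infty\omega,\qquad f(x)=F\Big(\frac{x-L}\kappa\Big).$$
Then $b'=a$, $F'(-t^{2/3})=a(t)$ and $F(0)=\mu(-\infty)$. The Fourier identity $\|\Upsilon\|_{1/2}^2=-2\iint\Upsilon'(u)\Upsilon'(v)\log|u-v|$ gives
$$V=(4\pi^2)^{-1}\|u\mapsto F(-u^2)\|_{1/2}^2 .$$

Let $H$ be real symmetric with independent centered entries. Assume $\Sigma_{ij}\le C/n$, $\Sigma_{ij}\ge c/n$ for $i\ne j$, and $\mathbb E|H_{ij}|^k\le C_k\Sigma_{ij}^{k/2}$ for all $k$. Assume also that $|g_i|\le C$ on the upper half-plane. Then $g$ extends continuously to the real line, and the following facts hold.

**(F1)** (Ajanki et al., 2017, Corollary 1.10.) We have $\#\{k:\lambda_k(H)>x\}-N(x)\prec1$ uniformly for $x\ge L-c$, and for all $x$ in the GOE case. Also $(\lambda_1(H)-L)_+\prec n^{-2/3}$.

**(F2)** (Ajanki et al., 2017, Theorem 1.13 and Corollary 1.14.) The entries of unit eigenvectors are $\prec n^{-1/2}$. For deterministic unit vectors $x,y$, and for $|z-L|\le c$ with $\eta=\operatorname{Im}z\ge n^{-1+c}$,
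$$x^\top\{(z-H)^{-1}-\operatorname{diag}g(z)\}y\prec\sqrt{\frac{|\operatorname{Im}\langle g(z)\rangle|}{n\eta}}+\frac1{n\eta}.$$

**(F3)** (Riabov, 2023, Theorem 2.4(i).) Suppose also that $\Sigma_{ii}\ge c/n$ and $n^{-2/3+c}\le\kappa\le n^{-c}$. For $F\in C^2_c(\mathbb R)$ and $f=F((\cdot-L)/\kappa)$,
$$\operatorname{tr}f(H)-n\int f\rho\ \xrightarrow{d}\ N\Big(\frac{F(0)}4,\ \frac1{4\pi^2}\|F(-u^2)\|_{1/2}^2\Big).$$
By (F1), this applies to our $F$, which is constant on the positive half-line.

### S.2 Lemmas for the Network Model

The first lemma uses arguments of Ajanki et al. (2019). We give the proof because we need an expansion to higher order.

**Lemma 1.** *Assume (C1) and (C2). Consider the variance matrix of $(A-\mathbb EA)/\sqrt n$, or $\Sigma+tI/n$ with $0\le t\le1$. For large $n$, the solution of (2.2) satisfies $|g_i|\le C$. For $|z-L|\le c$, it is a power series in $\zeta=\sqrt{z-L}$ whose $k$-th coefficient is real and $O(C^k)$, and (2.3) holds. Consequently $\rho(L-y)=\pi^{-1}\bar h\sqrt y\,(1+O(y))$ and, with $c_n$ bounded,*
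$$\gamma(mt)=L-\kappa t^{2/3}+c_n\kappa^2t^{4/3}+O(\kappa^3)\qquad(0\le t\le2).\tag{S.1}$$

*Proof.* Write $\Sigma$ for the matrix under consideration, and let $\mathcal F=\operatorname{diag}|g|\,\Sigma\operatorname{diag}|g|$. By the imaginary part of (2.2), the positive vector $v=-\operatorname{Im}g/|g|$ satisfies $v=|g|\operatorname{Im}z+\mathcal Fv$. Hence $\|\mathcal F\|<1$. Testing this against $|g|$ gives
$$c\big(\langle|g|^2\rangle-\|g\|_\infty^2/n\big)\le1 .$$
Suppose $\|g\|_\infty\le\sqrt n$. Then $\langle|g|^2\rangle\le C$, and (2.2) gives $|1/g_i-1/g_j|\le C(r_{ij}+n^{-1/2})$. Choose $i$ with $|g_i|=\|g\|_\infty$. By (C2),
$$C\ge\frac1n\sum_j\big(\|g\|_\infty^{-1}+Cr_{ij}+Cn^{-1/2}\big)^{-2}\ge c\log\min(\|g\|_\infty,n^{1/4}).$$
Thus $\|g\|_\infty\le\sqrt n$ implies $\|g\|_\infty\le C$. Since $g$ is continuous and $|g_i|\le1/\operatorname{Im}z$, the bound holds on the whole upper half-plane.

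Each $g_i$ is the Cauchy transform of a probability measure on $[-L,L]$, and $L\asymp1$. Therefore $g^0:=g(L)\asymp1$ entrywise. At $z=L$ we have $\|\mathcal F\|=1$, since otherwise the implicit function theorem would continue $g$ as a real function across $L$. All entries of $\mathcal F^2$ are of order $1/n$. So $\mathcal F$ has a Perron vector $x\asymp1$, and $(I-\mathcal F)^{-1}$ is bounded in $\ell^\infty$ on $x^\perp$.

With entrywise operations and $g=g^0(1+y)$, equation (2.2) reads $(I-\mathcal F)y=y^2/(1+y)-\zeta^2g^0$. Substitute $y=-\zeta sx+\zeta^2r$, with $s$ scalar and $r\perp x$. This gives
$$(I-\mathcal F)r=\frac{(sx-\zeta r)^2}{1+y}-g^0 .$$
At $\zeta=0$ there is a solution with $s=(\langle xg^0\rangle/\langle x^3\rangle)^{1/2}\asymp1$. The linearization there, $(\dot s,\dot r)\mapsto(I-\mathcal F)\dot r-2sx^2\dot s$, has a bounded inverse. The analytic implicit function theorem yields a solution for $|\zeta|\le c$.

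For small $\zeta$ with argument $\pi/4$, this solution has $\operatorname{Im}g<0$. By uniqueness and analytic continuation, it is the solution of (2.2). This proves (2.3), with $h=sxg^0$. Taking $\zeta=\mathrm i\sqrt y$ gives the expansion of $\rho$ in powers of $y$, and inverting $N$ gives (S.1). ∎

**Lemma 2.** *Under (C1)–(C3), $\operatorname{tr}f(H)-n\int f\rho\xrightarrow{d}N(F(0)/4,V)$.*

*Proof.* The zero diagonal of $H$ prevents a direct use of (F3). Let $H_t=H+\sqrt t\,Z$, where $Z$ is an independent diagonal matrix with $N(0,1/n)$ entries. A subscript $t$ refers to the variance matrix $\Sigma_t=\Sigma+tI/n$.

The matrix $\operatorname{diag}(g_t^{-2})-\Sigma_t$ is symmetric and invertible. By (2.2), it maps $\partial_tg_t$ to $g_t/n$ and $\partial_zg_t$ to $-\mathbf 1$. Hence $n\,\partial_t\langle g_t\rangle=-\frac12\partial_z\langle g_t^2\rangle$. Take imaginary parts, integrate over $[x,\infty)$ and over $t$, and let $\operatorname{Im}z\to0$. The result is
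$$|N_t(x)-N(x)|\le C\sup_{0\le s\le1}\rho_s(x).$$
The right side is bounded, so Lemma 1 gives $|L_t-L|\le Cn^{-2/3}$. The same inequality then gives $n\int f(\rho_1-\rho)=O(\sqrt\kappa)$.

Apply (F3) to $H_1$, with the test function centered at $L_1$. By (F1), moving the center to $L$ changes the centered statistic by $\prec|L_1-L|/\kappa\le Cm^{-2/3}$. So the lemma holds with $H_1$ in place of $H$.

Let $X=\operatorname{tr}f(H_t)$, and let $\partial_i$ differentiate in the $i$-th diagonal entry. Gaussian integration by parts gives, for fixed real $s$,
$$\Big|\frac d{dt}\mathbb Ee^{\mathrm isX}\Big|\le\frac Cn\sum_i\mathbb E\big(|\partial_iX|^2+|\partial_i^2X|\big).$$
In terms of the eigenvalues and eigenvectors of $H_t$,
$$\partial_iX=\sum_kf'(\lambda_k)v_k(i)^2,\qquad\partial_i^2X=\sum_{k,l}f'[\lambda_k,\lambda_l]\,v_k(i)^2v_l(i)^2 .$$
For $x\in\operatorname{supp}f'$ we have $|f'[x,y]|\le C\kappa^{-1}(\kappa+|L-y|)^{-1}$. By (F1), the number of eigenvalues in this support is $\prec m$, and $\sum_l(\kappa+|L-\lambda_l|)^{-1}\prec n$. By (F2), both derivatives are therefore $\prec m/(n\kappa)\asymp\sqrt\kappa$. They also have deterministic polynomial bounds. Thus the characteristic functions at $t=0$ and $t=1$ differ by $o(1)$. ∎

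The next lemma computes Kreĭn's spectral shift function near the edge.

**Lemma 3.** *Under (C1)–(C3), $\operatorname{tr}f(H+B)-\operatorname{tr}f(H)=\sum_{j=1}^K\mu(w_j)+o_P(1)$.*

*Proof.* Let $\xi(x)$ be the number of eigenvalues of $H+B$ above $x$, minus the corresponding number for $H$. Then $0\le\xi\le K$, and the left side equals $\int f'\xi$. Let $\xi(z)$ denote the Poisson extension, and put $\eta=\kappa m^{-1/3}$. Poisson smoothing at height $\eta$ changes $f'$ by $O(\eta/\kappa)$ in $L^1$. Hence
$$\int f'\xi=\int f'(x)\,\xi(x+\mathrm i\eta)\,dx+O(Km^{-1/3}).$$

The matrix $M(z)=\Theta^{-1}-U^\top(z-H)^{-1}U$ has positive definite imaginary part, and
$$\det(z-H-B)=\det(z-H)\det\Theta\,\det M(z).$$
Therefore $\pi\xi(z)=\operatorname{Im}\operatorname{tr}\log M(z)$, with the principal logarithm. Indeed, both sides are continuous, they agree modulo $2\pi$, and they vanish at $\mathrm i\infty$.

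Take $z=L-\kappa u^2+\mathrm i\eta$ with $u\in\operatorname{supp}\omega$. Then $\zeta=\sqrt\kappa\,(\mathrm iu+O(m^{-1/3}))$, and $R=(\Delta+\zeta I)^{-1}$ has norm $O(\kappa^{-1/2})$. By (2.3) and (F2),
$$M(z)=\Delta+\zeta I+\mathcal E_1+\mathcal E_2 ,$$
where $\|\mathcal E_1\|\le C\kappa$ and the entries of $\mathcal E_2$ in an eigenbasis of $\Delta$ are $\prec\sqrt\kappa\,m^{-1/3}$. With $\mathcal E=\mathcal E_1+\mathcal E_2$, it follows that
$$|\operatorname{tr}R\mathcal E|+\|R\mathcal E\|_{\mathrm F}\prec K(\sqrt\kappa+m^{-1/3}).$$
By (C3), this is at most a negative power of $n$.

The segment from $\Delta+\zeta I$ to $M(z)$ consists of matrices with positive definite imaginary part, so no branch of the logarithm is crossed. Hence
$$\operatorname{tr}\log M=\operatorname{tr}\log(\Delta+\zeta I)+\operatorname{tr}R\mathcal E+O(\|R\mathcal E\|_{\mathrm F}^2).$$
Thus $\pi\xi(z)=\sum_j\arg(w_j+\mathrm iu)+o_P(1)$ uniformly in $u$. The substitution $x=L-\kappa u^2$ turns integration against $f'(x)\,dx$ into integration against $\omega(u)\,du$ over $(0,1)$. ∎

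### S.3 Proofs of Theorems 1 and 2

We treat $K\ge K_0$ at once. Write $\lambda_k=\lambda_k(H+B)$ and
$$S^\circ=\kappa^{-1}\sum_{k=1}^ma(t_k)(\lambda_{K_0+k}-\gamma_k).$$

*Step 1: the limit of $S^\circ$.* By interlacing and (F1), for any fixed $c>0$,
$$|\lambda_{K_0+k}-\gamma_k|\prec K\kappa/m\qquad(cm\le k\le m).\tag{S.2}$$
For $c$ small, with high probability, $f$ equals $F(0)$ at $\lambda_1,\dots,\lambda_{K_0}$, and at $\lambda_{K_0+k}$ and $\gamma_k$ for $k\le cm$. It vanishes at the latter two points for $k\ge m$. By (S.1), $\kappa f'(\gamma_k)=a(t_k)+O(\kappa)$. Taylor's formula therefore gives
$$\operatorname{tr}f(H+B)-K_0F(0)-\sum_kf(\gamma_k)-S^\circ\prec K^2/m+K\kappa .$$
Since $\gamma_k=\gamma(k-3/4)$, the midpoint rule gives $\sum_kf(\gamma_k)=n\int f\rho+F(0)/4+O(1/m)$. Lemmas 2 and 3 now yield
$$S^\circ-\sum_{j=1}^K\mu(w_j)+K_0\,\mu(-\infty)\ \xrightarrow{d}\ N(0,V).\tag{S.3}$$
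By (C4), $\sum_{j\le K_0}|\mu(w_j)-\mu(-\infty)|\le CK\sqrt\kappa\to0$. So the centering in (S.3) may be replaced by $\sum_{j>K_0}\mu(w_j)$.

*Step 2: from $H+B$ to $A$.* The choice of $\Gamma$ gives the exact identity
$$H+B-L^0I=\Gamma\,(A/\sqrt n-L^0I)\,\Gamma .$$
Ostrowski's theorem states that a congruence by $\Gamma$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $\Gamma^2$ (Horn and Johnson, 2013, Theorem 4.5.9). Applied to $H$, together with (F1), it gives $|L-L^0|\le Cn^{-1/2}$. Applied to the identity above, it gives with high probability
$$\lambda_{K_0+k}(A)/\sqrt n=\lambda_{K_0+k}+O(\kappa n^{-1/2}+n^{-1})\qquad(cm\le k\le m).\tag{S.4}$$
This error is $o(\kappa/m)$, because $m=o(\sqrt n)$ and $m/(n\kappa)\asymp\sqrt\kappa$.

*Step 3: from $S^\circ$ to $S$.* We have
$$b\Big(\frac{k-1/4}m\Big)-b\Big(\frac{k-5/4}m\Big)=\frac{a(t_k)}m+O(m^{-3}).$$
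Summation by parts and (S.4) give
$$\frac m{\kappa\sqrt n}\sum_kb\Big(\frac{k-1/4}m\Big)\big(\lambda_{K_0+k}(A)-\lambda_{K_0+k+1}(A)\big)=S^\circ+\mathcal B+o_P(1),\tag{S.5}$$
where $\mathcal B=\kappa^{-1}\sum_ka(t_k)(\gamma_k-L)$. For $j<J$,
$$\int_0^1a(t)t^{2j/3}dt=\frac32\int_0^1u^{2j+1}\omega(u)\,du=0 .$$
By (S.1) and the midpoint rule, $\mathcal B=O(m\kappa^{J-1}+1/m)$, which tends to zero under (C3).

By (S.1), (S.2) and (S.4), the denominator in (2.1) equals $\frac34\kappa\sqrt n\,(1+e_n)$ with $e_n\prec K/m+\kappa$. Since $S^\circ=O_P(K)$, we conclude that $S=S^\circ+o_P(1)$. Step 1 now proves both theorems. ∎

### S.4 Proof of Corollary 1

(a) Let $\mathsf T_k$ be the Chebyshev polynomials. For $u,v\in(0,1)$ we use the classical expansions
$$\log\frac{u+v}{|u-v|}=4\sum_{k\text{ odd}}\frac{\mathsf T_k(u)\mathsf T_k(v)}k,\qquad\frac1\pi\arctan\frac uw=\sum_{k\text{ odd}}\beta_k\mathsf T_k(u),\tag{S.6}$$
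where $\beta_k=2(-1)^{(k-1)/2}q^k/(\pi k)$. Put $\omega_k=\int_0^1\omega\mathsf T_k$. The weight has order $J$ exactly when $\omega_k=0$ for all odd $k<2J$. Summing over odd $k>2J$,
$$V=\frac4{\pi^2}\sum\frac{\omega_k^2}k,\qquad\mu(w)=\sum\beta_k\omega_k .$$
The Cauchy–Schwarz inequality gives
$$\frac{\mu(w)^2}V\le\frac{\pi^2}4\sum k\beta_k^2=I_J(w).$$
Equality holds, with $\mu(w)>0$, for $\omega^*(u)=(1-u^2)^{-1/2}\sum k\beta_k\mathsf T_k(u)$.

This function belongs to $L^{3/2}(0,1)$. On that space, $V$, $\mu(w)$ and the $J$ moments are continuous. Moreover $C_c^\infty(0,1)$ is dense, and it remains dense after finitely many continuous linear constraints are imposed. So weights of order $J$ approach the bound, and Theorem 2 gives the claim.

(b) Fix a weight $\omega$ of order $J$ with $\int\omega=1$, and let
$$\omega^{(\ell)}(u)=\ell^{-1}\sum_{s=0}^{\ell-1}2^s\omega(2^su).$$
This weight also has order $J$ and integral one. The cross term in $V$ between scales $s$ and $s'$ is $O(\ell^{-2}2^{-|s-s'|})$, so $V^{(\ell)}\le C/\ell$. Also $\mu^{(\ell)}(w)=\ell^{-1}\sum_s\mu(2^sw)$, and
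$$|\mu(w)-\tfrac12|\le C|w|,\qquad|\mu(w)-\mathbf 1_{\{w<0\}}|\le C/|w| .$$
Summing geometric series shows that $\mu^{(\ell)}(w)\ge-C/\ell$ for all $w$, and that $\mu^{(\ell)}(w)\ge\frac12-C/\ell$ for $w\le2^{-\ell}$. The centering in Theorem 2 is thus eventually at least $\frac12-CD/\ell$. Take $\ell$ large.

(c) With the same weight, $2S-(K-K_0)\xrightarrow{d}N(0,4V^{(\ell)})$. Take $\ell$ large. ∎

### S.5 Lemmas for the Gaussian Model

We show that a subcritical spike acts on the spectrum as a deterministic change of variables. The expansion in Lemma 4 follows the transport method for log-gases (Johansson, 1998; Bekerman et al., 2018), here applied at the edge scale.

Let $\rho$ be the semicircle density on $[-2,2]$. Let $\mathbb P_\theta$ be the law of all the eigenvalues of $W+\theta vv^\top$. Then $\mathbb P_0$ has density $p_0\propto\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-n\sum\lambda_i^2/4}$. Set
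$$c_0=\min(w,1)^2/8,\qquad\mathbb I=[-2-c_0\kappa,\,2+c_0\kappa],\qquad d(x)=2+2c_0\kappa-x,\qquad R_n=n^{\epsilon/4}.$$
For $r=1,2,3$, let $\Omega_r$ be the set of spectra satisfying
$$\max_i|\lambda_i|\le2+rc_0\kappa/3,\qquad\sup_x|\#\{i:\lambda_i>x\}-N(x)|\le rR_n .$$
The set $\Omega_1$ has probability tending to one under both $\mathbb P_0$ and $\mathbb P_\theta$. This follows from (F1), interlacing, and the bound $\lambda_1(W+vv^\top)=2+O_P(n^{-2/3})$ of Bloemendal and Virág (2013). On $\Omega_3$, integration by parts gives, for $G\in C^1(\mathbb I)$,
$$\Big|\sum_iG(\lambda_i)-n\int G\rho\Big|\le3R_n\int_{\mathbb I}|G'| .\tag{S.7}$$
In particular, $n^{-1}\sum_id(\lambda_i)^{-3/2}\le C\log n$ on $\Omega_3$.

Call a sequence $\psi=\psi_n\in C^1(\mathbb R)$ *regular* if $|\psi'|\le C\kappa^{-3/2}$ on $\mathbb R$ and $|\psi^{(k)}|\le Cd^{-1/2-k}$ on $\mathbb I$ for $0\le k\le3$. The map $\tau(x)=x+\psi(x)/n$ then has derivative $1+O(1/m)$. It moves points of $\mathbb I$ by $O(\kappa/m)$ and changes $N$ by $O(1)$. So $\tau$ and $\tau^{-1}$, applied to each eigenvalue, map $\Omega_r$ into $\Omega_{r+1}$ for $r=1,2$.

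Let $\mathbb P^\psi$ be the image of $\mathbb P_0$ under $\tau$. Define
$$\Lambda_\psi(\lambda)=\log\frac{p_0(\tau\lambda)\prod_i\tau'(\lambda_i)}{p_0(\lambda)}=\log\frac{d\mathbb P_0}{d\mathbb P^\psi}(\tau\lambda),\qquad\Xi\psi(x)=\int\psi[x,y]\rho(y)\,dy-\frac x2\psi(x).$$

**Lemma 4.** *For regular $\psi$, uniformly on $\Omega_3$, we have $\Lambda_\psi=X_\psi-\frac12\mathcal I_\psi+o(1)$, where*
$$X_\psi=\sum_i\Xi\psi(\lambda_i)-n\int\rho\,\Xi\psi+\frac12\int\psi'\rho,\qquad\mathcal I_\psi=\frac12\iint\psi[x,y]^2\rho(x)\rho(y)+\frac12\int\psi^2\rho .$$

*Proof.* From the form of $p_0$,
$$\Lambda_\psi=\frac12\sum_{i,j}\log\Big(1+\frac{\psi[\lambda_i,\lambda_j]}n\Big)+\frac12\sum_i\log\Big(1+\frac{\psi'(\lambda_i)}n\Big)-\frac12\sum_i\lambda_i\psi(\lambda_i)-\frac1{4n}\sum_i\psi(\lambda_i)^2 .$$
We have $\psi[x,y]=\int_0^1\psi'(sx+(1-s)y)\,ds$, and $d$ is affine. Hence, for $k,l\in\{0,1\}$ and $x,y\in\mathbb I$,
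$$|\partial_x^k\partial_y^l\psi[x,y]|\le C\,d(x)^{-3/4-k}d(y)^{-3/4-l}.\tag{S.8}$$
Expand the first logarithm to second order and the second to first order. The remainders total $O(\log^2n/m)$.

Let $\nu=\sum_i\delta_{\lambda_i}-n\rho$. Since $\mathrm{p.v.}\int\rho(y)(x-y)^{-1}dy=x/2$ on $[-2,2]$, the deterministic terms of order $n$ cancel, and
$$\frac1{2n}\sum_{i,j}\psi[\lambda_i,\lambda_j]-\frac12\sum_i\lambda_i\psi(\lambda_i)=\int\Xi\psi\,d\nu+\frac1{2n}\iint\psi[x,y]\,d\nu\,d\nu .$$
Integrating by parts in both variables and using (S.8), the last term is $O(R_n^2/m)$. The remaining terms are
$$\frac1{2n}\sum_i\psi'(\lambda_i),\qquad-\frac1{4n}\sum_i\psi(\lambda_i)^2,\qquad-\frac1{4n^2}\sum_{i,j}\psi[\lambda_i,\lambda_j]^2 .$$
By (S.7) and (S.8), they equal the corresponding integrals against $\rho$ up to $O(R_n\log n/m)$. All these errors tend to zero. ∎

**Lemma 5.** *Let $D_t(x)=1-tx+t^2$. Let $\psi_\theta(x)=\int_0^\theta dt/D_t(x)$ on $\mathbb I$, extended linearly outside $\mathbb I$. Then $\psi_\theta$ is regular, and the total variation distance between $\mathbb P_\theta$ and $\mathbb P^{\psi_\theta}$ tends to zero.*

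*Proof.* For $0\le t\le\theta$ and $x\in\mathbb I$, the choice of $c_0$ gives
$$D_t(x)=(1-t)^2+t(2-x)\asymp(1-t)^2+d(x).$$
Differentiating under the integral proves regularity. Expanding $1/D_t$ in Chebyshev polynomials of the second kind gives $\int\rho/D_t=1$ and $\int\rho/D_t^2=(1-t^2)^{-1}$. Since $(1/D_t)[x,y]=t/(D_t(x)D_t(y))$, we obtain $\Xi(1/D_t)=(t-x/2)/D_t=\frac12\partial_t\log D_t$. Therefore
$$\Xi\psi_\theta=\tfrac12\log D_\theta\quad\text{on }\mathbb I .\tag{S.9}$$

The likelihood ratio is
$$\ell_\theta=\frac{d\mathbb P_\theta}{d\mathbb P_0}=e^{-n\theta^2/4}\,\mathbb E_u\exp\Big(\frac{n\theta}2\sum_i\lambda_iu_i^2\Big),$$
with $u$ uniform on the unit sphere. Its approximation by a log-determinant goes back to Onatski et al. (2013) and Baik and Lee (2016); see Johnstone et al. (2021) for the near-critical case. We need it uniformly on $\Omega_3$, and give a direct proof.

Let $Y_i$ be independent centered normal variables with variances $\sigma_i=1/(nD_\theta(\lambda_i))$. Let $p_\lambda$ be the density of $\sum_iY_i^2$. Integrating the density of $Y$ over the unit sphere gives
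$$\ell_\theta=C_n\,p_\lambda(1)\prod_iD_\theta(\lambda_i)^{-1/2},$$
where $C_n$ does not depend on $\lambda$. Put $s^2=2\sum_i\sigma_i^2$. Since $n(1-\theta)^3\ge cm$, (S.7) gives
$$s^2=\frac{2+O(R_n/m)}{n(1-\theta^2)},\qquad\frac{|\sum_i\sigma_i-1|}s\le\frac{CR_n}{\sqrt m},\qquad\frac{\max_i\sigma_i}s\le\frac C{\sqrt m}.$$
The characteristic function of the standardized sum thus converges to $e^{-t^2/2}$. Its modulus is $\prod_i(1+4t^2\sigma_i^2/s^2)^{-1/4}$. By concavity of the logarithm, this is at most $(1+t^2/4)^{-2}$ once $\max_i\sigma_i/s\le1/4$. Fourier inversion gives $p_\lambda(1)=(2\pi s^2)^{-1/2}(1+o(1))$. Hence, uniformly on $\Omega_3$ and with $c_n$ deterministic,
$$\log\ell_\theta(\lambda)=-\frac12\sum_i\log D_\theta(\lambda_i)+c_n+o(1).$$

Now let $\tau_\theta(x)=x+\psi_\theta(x)/n$ and $\lambda\in\Omega_2$. We have
$$\log D_\theta(\tau_\theta x)-\log D_\theta(x)=-\frac{\theta\psi_\theta(x)}{nD_\theta(x)}+O(n^{-2}d(x)^{-3}).$$
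By (S.7), the sum of these differences over the eigenvalues is deterministic up to $o(1)$. Together with Lemma 4 and (S.9), this shows that
$$\log\frac{d\mathbb P_\theta}{d\mathbb P^{\psi_\theta}}(\tau_\theta\lambda)=\log\ell_\theta(\tau_\theta\lambda)+\Lambda_{\psi_\theta}(\lambda)=c_n'+o(1)$$
uniformly on $\Omega_2$, with $c_n'$ deterministic. The set $\tau_\theta\Omega_2$ contains $\Omega_1$, and it has probability tending to one under both laws. This forces $c_n'\to0$ and proves the lemma. ∎

**Lemma 6.** *Let $\psi(x)=\kappa^{-1/2}\chi_n((x-2)/\kappa)$, where the $\chi_n$ have a common compact support and converge to $\chi$ in $C^3$. Put $\Upsilon(u)=u\chi(-u^2)/\pi$ and $\mathcal I=\frac14\|\Upsilon\|_{1/2}^2$. A test of asymptotic level at most $\alpha$ under $\mathbb P_0$ has asymptotic power at most $\Phi(\sqrt{\mathcal I}-z_\alpha)$ under $\mathbb P^\psi$. The total variation distance between the two laws tends to $2\Phi(\sqrt{\mathcal I}/2)-1$.*

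*Proof.* The sequence $\psi$ is regular. Substituting $x=2-\kappa u^2$ and using dominated convergence,
$$\mathcal I_\psi\to2\iint_{u,v>0}\frac{(v\Upsilon(u)-u\Upsilon(v))^2}{(u^2-v^2)^2}\,du\,dv .$$
Since $\Upsilon$ is odd, $\mathcal I$ minus this limit equals $\iint_{u,v>0}(\Upsilon(u)^2-\Upsilon(v)^2)/(u^2-v^2)$. This vanishes because $\mathrm{p.v.}\int_0^\infty(u^2-v^2)^{-1}dv=0$. So $\mathcal I_\psi\to\mathcal I$.

For fixed real $t$, a change of variables shows that $\mathbb E_0[e^{\Lambda_{t\psi}}\mathbf 1_{\Omega_2}]$ is the $\mathbb P_0$-probability of the image of $\Omega_2$ under $x\mapsto x+t\psi(x)/n$. This probability tends to one. By Lemma 4, $\mathbb E_0[e^{tX_\psi}\mathbf 1_{\Omega_2}]\to e^{t^2\mathcal I/2}$ for every $t$. Hence $X_\psi\xrightarrow{d}N(0,\mathcal I)$ under $\mathbb P_0$.

It follows that $\log(d\mathbb P_0/d\mathbb P^\psi)\xrightarrow{d}N(-\mathcal I/2,\mathcal I)$ under $\mathbb P^\psi$. Both claims follow from Le Cam's first and third lemmas and the Neyman–Pearson lemma. ∎

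### S.6 Proofs of Theorem 3 and Corollary 2

*Upper bound in Theorem 3.* Only the top $m$ eigenvalues are observed, so we may alter the transport of Lemma 5 freely further down the spectrum. We choose the alteration that is hardest to detect.

The substitution $1-t=\sqrt\kappa\,s$ shows that
$$\sqrt\kappa\,\psi_\theta(2+\kappa y)\to\chi_w(y):=\int_w^\infty\frac{ds}{s^2-y},$$
with all derivatives, locally uniformly on $y\le c_0$. Suppose first that $w<\infty$. Then $u\chi_w(-u^2)=\arctan(u/w)$. With $\beta_k$ as in (S.6), choose the polynomial $p$ of degree less than $J$ such that
$$u\,p(-u^2)/\pi=\sum_{k\text{ odd},\,k<2J}\beta_k\mathsf T_k(u).$$
Put $\Upsilon_0(u)=u(\chi_w-p)(-u^2)/\pi$. On $[-1,1]$ it equals $\sum\beta_k\mathsf T_k$, where this sum and the next two run over odd $k>2J$.

The map $\varsigma(z)=z-\sqrt{z^2-1}$ takes the upper half-plane conformally onto a half disc. The function $\Upsilon^*=\operatorname{Re}\sum\beta_k\varsigma^k$ is harmonic. Its boundary values are odd and agree with $\Upsilon_0$ on $[-1,1]$. The squared seminorm $\|\cdot\|_{1/2}^2$ is $2\pi$ times the Dirichlet integral of the harmonic extension, and that integral is conformally invariant. Therefore
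$$\tfrac14\|\Upsilon^*\|_{1/2}^2=\frac{\pi^2}4\sum k\beta_k^2=I_J(w).$$

On the real line, $\Upsilon^*$ belongs to the Sobolev space $W^{1,3/2}$, whose norm dominates $\|\cdot\|_{1/2}$. Subtract from it an odd function in $C_c^\infty(\mathbb R)$ that equals $\Upsilon_0$ on $[-2,2]$. The difference vanishes on $[-1,1]$, so it can be approximated in $W^{1,3/2}$ by odd smooth functions with compact support outside $[-1,1]$. Hence, for each $\varepsilon>0$, there is an odd $\Upsilon\in C_c^\infty(\mathbb R)$ that equals $\Upsilon_0$ on a neighborhood of $[-1,1]$ and satisfies
$$\tfrac14\|\Upsilon\|_{1/2}^2\le I_J(w)+\varepsilon .$$
If $w=\infty$, then $\chi_w=0$, and we take $p=0$ and $\Upsilon=0$.

Choose $\chi\in C_c^\infty(\mathbb R)$ with $u\chi(-u^2)/\pi=\Upsilon(u)$ and with $\chi=\chi_w-p$ on a neighborhood of $[-1,c_0/3]$. For $y$ in such a neighborhood and $x=2+\kappa y$,
$$\tau_p^{-1}(\tau_\theta(x))=x+(n\sqrt\kappa)^{-1}\tilde\chi_n(y),\qquad\tilde\chi_n\to\chi\ \text{in } C^3 .$$
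Using a fixed cutoff, we obtain $\chi_n$ as in Lemma 6 that equals $\tilde\chi_n$ on a smaller neighborhood of $[-1,c_0/3]$. Let $\psi$ be the corresponding function. On $\Omega_1$, the rescaled top $m$ eigenvalues lie in this smaller neighborhood for large $n$.

Let $\varphi$ be a $J$-valid test, and put $\tilde\varphi(\lambda)=\varphi(\tau_p\lambda_1,\dots,\tau_p\lambda_m)$. Then $\tilde\varphi$ has asymptotic level at most $\alpha$ under $\mathbb P_0$. By construction, its power under $\mathbb P^\psi$ equals the power of $\varphi$ under $\mathbb P^{\psi_\theta}$ up to $o(1)$. By Lemma 5, this equals the power of $\varphi$ under $\mathbb P_\theta$ up to $o(1)$. Lemma 6 bounds its upper limit by $\Phi(\sqrt{I_J(w)+\varepsilon}-z_\alpha)$. Let $\varepsilon\to0$.

*Attainability.* For $w=\infty$ any test of limiting size $\alpha$ that is $J$-valid attains the bound, so let $w<\infty$. The Dyson density of $W$ is the semicircle dilated by $(1+1/n)^{1/2}$. This moves eigenvalues by $O(1/n)=o(\kappa/m)$ and may be ignored.

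For $H=W$, Lemma 2 is (F3) itself. The proofs of Lemma 3 and of Step 1 in Section S.3 apply with $K\le1$ for all $n^\epsilon\le m\le n^{1-\epsilon}$, and they use no moment conditions on $\omega$. Thus $S^\circ$ converges to $N(0,V)$ under the null and to $N(\mu(w),V)$ under the alternative.

Applying $\tau_p$ changes $S^\circ$ by $\pi^{-1}\int_0^1u\,\omega(u)p(-u^2)\,du+o_P(1)$. The integral vanishes for a weight of order $J$. So the test $S^\circ>z_\alpha\sqrt V$ is $J$-valid. The calculation in Section S.4(a), which holds for every $J\ge0$, shows that its power approaches the bound.

For $J=2$, let $S_\gamma$ be the value of $S$ when the eigenvalues are replaced by the $\gamma_k$. In (S.5) we have $\mathcal B=O(m\kappa)+o(1)$. The relative difference between the denominator of $S$ and that of $S_\gamma$ is $\prec1/m$. Hence $S-S_\gamma=S^\circ+o_P(1)$, and $S-S_\gamma$ is a function of eigengap ratios. ∎

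*Proof of Corollary 2.* Since $\tau_\theta'=1+O(1/m)$, the map $\tau_\theta$ multiplies $T$ by $1+O(1/m)$. Fix $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=0$ and $\chi_0'(0)=1$. For $R>0$ and $0<r<1/2$, let $\tau_\pm$ be the transports of Lemma 6 for
$$\chi_\pm(y)=\pm Rr\,\chi_0\big((y+1)/r\big).$$
On $\Omega_1$, both $\lambda_{m-1}$ and $\lambda_m$ equal $2-\kappa(1+o(1))$. So $\tau_\pm$ multiplies the numerator of $T$ by $1+o(1/m)$ and the denominator by $1\pm(R+o(1))/(n\kappa^{3/2})$. For a large fixed $R$ that does not depend on $r$, and for large $n$,
$$T(\tau_+\lambda)\le T(\tau_\theta\lambda)\le T(\tau_-\lambda)\quad\text{on }\Omega_1 .$$
The seminorm $\|\cdot\|_{1/2}$ is invariant under dilation, so $\mathcal I=O(R^2r^2)$ for both transports. By Lemma 6, both transported laws are asymptotically within $O(Rr)$ of $\mathbb P_0$ in total variation. Apply Lemma 5 and let $r\to0$. ∎
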